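# Conditionally tight running times for weighted single-machine scheduling with an external resource

Claude

*Autonomous unpublished manuscript*

**Abstract.** Briskorn, Davari and Matuschke gave pseudo-polynomial algorithms for scheduling $n$ jobs on one machine when some jobs need a resource that is rented for a single period. This paper asks how far the dependence on the total processing time $P$ can be reduced for the two weighted objectives. For total weighted completion time with a budget on the renting period, their $O(nP^2)$ bound has the optimal exponent under the Min-Weight Clique hypothesis: no algorithm runs in time $n^{O(1)}P^{2-\varepsilon}$. The reduction uses weights larger than $P$. For the weighted number of tardy jobs, their exponents 4 and 5 are not optimal. We compute the entire Pareto front in $O(n^2P^3)$ time, and we exclude time $n^{O(1)}P^{3-\varepsilon}$ for all four of their problem variants under the Strong Exponential Time Hypothesis.

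## 1 Introduction

A firm that hires a crane or a specialist pays from the first job that needs the hired resource until the last one. It therefore wants to keep these jobs close together, which may conflict with its scheduling objective. Briskorn, Davari and Matuschke (2020) modelled this conflict on a single machine and considered four ways of resolving it:

- bound the renting period and minimize the scheduling cost;
- bound the scheduling cost and minimize the renting period;
- compute all Pareto-optimal trade-offs;
- minimize the sum of scheduling cost and rent.

Almost all of the resulting problems are weakly NP-hard. Their algorithms depend on the total processing time $P$ as $P^2$ for total weighted completion time, and as $P^4$ or $P^5$ for the weighted number of tardy jobs. Without the resource, these objectives need only $O(n\log n)$ time (Smith, 1956) and $O(nP)$ time (Lawler and Moore, 1969). Weak NP-hardness does not tell us how much of the increase is necessary.

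Such questions have been answered for several classical problems. Abboud et al. (2022) showed that, under the Strong Exponential Time Hypothesis (SETH), Subset Sum needs time almost linear in the target. Together with the Partition reduction of Briskorn et al., this excludes exponents of $P$ below 1 for maximum lateness and for the number of tardy jobs. We know of no earlier superlinear bound for the external resource model. The closest work is that of Bringmann, Dürr and Węgrzycki (2026). They prove under SETH that on $m$ identical machines the optimal exponent is $m-1$ for total weighted completion time and $m$ for the weighted number of tardy jobs. Their reductions store information in the loads of the different machines.

We show that one machine with a rented resource has the same exponents as three machines without it. For total weighted completion time, the exponent of the first three variants is 2 under the Min-Weight Clique hypothesis. For the weighted number of tardy jobs, the exponent of all four variants is 3 under that hypothesis or under SETH.

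The first result is the harder one, because the problem has only one knapsack constraint. The second factor of $P$ must therefore come from the objective function. Our main tool is a small graph whose paths produce every integer point of a long parabola and no point below it. It is an exact version of the parametric shortest path constructions of Carstensen (1983) and Mulmuley and Shah (2001); see also Gajjar and Radhakrishnan (2019). From those constructions we take the idea of carrying a running sum through mirrored copies of a graph. We also use the sliding window with which Lincoln, Vassilevska Williams and Williams (2018) reduce cliques to cycles.

Section 2 defines the problems and hypotheses. Section 3 treats the variant with a budget on the renting period, Section 4 treats the other variants, and Section 5 concludes.

## 2 Problem definition

We use the notation of Briskorn et al. Each job $j$ in $J=[n]=\{1,\dots,n\}$ has a positive integer processing time $p_j$, a non-negative integer weight $w_j$ and a due date $d_j$. We write $p(S)$ and $w(S)$ for sums over a set $S$, and put $P=p(J)$ and $W=w(J)$. The jobs in $J^r\neq\emptyset$ need the resource and are called *r-jobs*. The others form the set $J^o$ of *o-jobs*. The renting period runs from the start of the first r-job to the completion of the last one, and $er$ denotes its length.

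The scheduling cost $\gamma$ is $\sum w_jC_j$ or $\sum w_jU_j$, where $C_j$ is the completion time and $U_j$ indicates that $C_j>d_j$. The four variants are:

- $1|er|\gamma$: minimize $\gamma$ subject to $er\le K^r$.
- $1|\gamma|er$: minimize $er$ subject to $\gamma\le K^\gamma$.
- $1||(\gamma,er)$: compute the Pareto front.
- $1||\gamma+er$: minimize $\gamma+\lambda\cdot er$ for a given $\lambda\ge0$.

A sequence *meets the budgets* if $er\le K^r$ and $\gamma\le K^\gamma$.

We work on a word RAM and use three hypotheses. The first two are stated in Lincoln et al. (2018), and the third goes back to Impagliazzo and Paturi (2001).

- **Min-Weight Clique hypothesis.** For every fixed $k\ge3$, finding a minimum-weight $k$-clique in an $N$-vertex graph with positive integer edge weights up to $N^{O(k)}$ requires time $N^{k-o(1)}$.
- **Max-3-SAT hypothesis.** For no $\varepsilon>0$ can Max-3-SAT on $\nu$ variables be solved in time $O(2^{(1-\varepsilon)\nu})$.
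- **SETH.** For every $\varepsilon>0$ there is an $h$ such that $h$-SAT on $\nu$ variables cannot be solved in time $O(2^{(1-\varepsilon)\nu})$.

Table 1 summarizes the results.

| $\gamma$ | Variant | Briskorn et al. | This paper | Excluded |
|---|---|---|---|---|
| $\sum w_jC_j$ | either budget | $O(nP\min\{P,W\})$ | | $n^{O(1)}P^{2-\varepsilon}$ |
| | Pareto front | $O(nP^2)$ | | $n^{O(1)}P^{2-\varepsilon}$ |
| $\sum w_jU_j$ | budget on $er$ | $O(nP^4)$ | $O(n^2P^3)$ | $n^{O(1)}P^{3-\varepsilon}$ |
| | budget on $\gamma$ | $O(nP^4\log P)$ | $O(n^2P^3)$ | $n^{O(1)}P^{3-\varepsilon}$ |
| | Pareto front, sum | $O(nP^5)$ | $O(n^2P^3)$ | $n^{O(1)}P^{3-\varepsilon}$ |

**Table 1.** The lower bounds for $\sum w_jC_j$ assume the Min-Weight Clique hypothesis. Those for $\sum w_jU_j$ hold under any one of the three hypotheses.

Both reductions start from the following problem, in which $k\ge h\ge2$ are constants.

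**$(k,h)$-CSP:** Given $N$, an integer $\theta\ge0$ polynomially bounded in $N$, and a table $f_C:[N]^C\to\{0,\dots,\theta+1\}$ for every $h$-element set $C\subseteq[k]$, is there an $x\in[N]^k$ with $f(x):=\sum_Cf_C(x|_C)\le\theta$?

Throughout, $\Theta=\theta+1$, and constant factors in $O(\cdot)$ may depend on $k$ and $h$. All numbers in our reductions are polynomially bounded in $N$, so each occupies $O(1)$ words. The following connection is standard.

**Observation 1.** *Let $h\ge2$ and $0<\varepsilon<1$. Suppose that $(k,h)$-CSP can be solved in time $O(N^{(1-\varepsilon)k})$ for all large multiples $k$ of $h$. Then Max-$h$-SAT, and hence $h$-SAT, can be solved in time $2^{(1-\varepsilon)\nu}\nu^{O(1)}$. If $h=2$, the Min-Weight Clique hypothesis fails.*

*Proof.* Split the Boolean variables into $k$ blocks and let $N=2^{\lceil\nu/k\rceil}$. Assign each clause to a set $C$ of $h$ blocks that contain its variables, and let $f_C$ count the violated clauses assigned to $C$. For cliques, let each table contain the edge weights, truncated at $\theta+1$, and the value $\theta+1$ for non-edges. Binary search on $\theta$ gives the optimal value, and repeatedly halving the domains gives a solution. ∎

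## 3 Complexity results for $1|er|\gamma$

### 3.1 Total weighted completion time

The $O(nP^2)$ algorithm of Briskorn et al. runs an $O(nP)$ dynamic program once for each amount $\rho$ of work that is moved in front of the renting period. To see why this repetition is hard to avoid, scan the jobs by non-increasing ratio $w_j/p_j$ (WSPT order). Regard half the difference between the work already moved and the work still to be moved as a register. It starts at $-\rho/2$ and ends at $\rho/2$. Its last value is thus tied to its unknown first value, as in the search for a shortest cycle.

The objective depends on this register only through quadratic polynomials. Lemma 1 shows that this is enough to read it. Lemma 2 uses the register to solve $(k,h)$-CSP, and Lemma 3 translates the construction into jobs.

A *layered graph* has its vertices arranged in levels, with a single source in the first level and a single sink in the last. Every arc leads from one level to the next, and the arcs between two consecutive levels form a *layer*. All paths run from source to sink. The label of a path is the sum of the labels of its arcs.

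**Lemma 1.** *Fix $d\ge2$. For every integer $T\ge1$ one can construct, in time $O(T^{2/d})$, a layered graph $\mathcal P_T$ with $2^d+1$ layers, $O(T^{2/d})$ arcs and no parallel arcs, with integer arc labels $|\phi_e|=O(T)$ and $|\psi_e|=O(T^2)$, such that*

1. *every path satisfies $\psi\ge\phi^2$, and*
2. *for every integer $v\in[-T,T]$, some path has $\phi=v$ and $\psi=v^2$.*

*Proof.* Let $Q=\lceil T^{1/d}\rceil$, $H=dQ$, $\eta=2^{-d-5}$ and $R=H/\eta$. Put $u_i=2^dR^{d-i}$ for $i\in[d]$.

List $\{0,1\}^d$ in reflected Gray code order, with coordinate 1 changing most often. Each step of this list changes one coordinate. For each $i$ and each value of $(s_{i+1},\dots,s_d)$, exactly one step changes coordinate $i$ while the later coordinates have that value.

Between a source and a sink, create one level with vertices $0,\dots,H$ for each point of the list, and join consecutive levels completely. The paths correspond to the functions $y:\{0,1\}^d\to\{0,\dots,H\}$. Write $\partial_iy=y|_{s_i=1}-y|_{s_i=0}$, and let $\mathbb E$ denote the average over the cube. Define
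$$\xi_i=\mathbb E\,\partial_iy,\qquad r_{ij}=\mathbb E\,\partial_i\partial_j(y^2),$$
and let $q_i$ be the average of $(\partial_iy)^2$ over the $2^{d-i}$ steps that change coordinate $i$. Set
$$\phi=\sum_iu_i\xi_i,\qquad \psi=\sum_iu_i^2q_i+\sum_{i<j}u_iu_jr_{ij}.$$
Both are sums of terms that depend on one vertex, or on two consecutive vertices, of the path. They can therefore be realized by arc labels. The labels are integers because $2^d$ divides each $u_i$. They have the stated sizes because $u_1H=O(T)$.

We next prove property 1. We have $\psi-\phi^2=\sum_i\Delta_i$, where
$$\Delta_i=u_i^2(q_i-\xi_i^2)+\sum_{j>i}u_iu_j(r_{ij}-2\xi_i\xi_j).$$
Let $\sigma_i\le H$ be the standard deviation of $\partial_iy$ over the cube, and put $\bar y_i=y|_{s_i=1}+y|_{s_i=0}$. Then $\partial_i(y^2)=\bar y_i\,\partial_iy$, and $\mathbb E\,\partial_j\bar y_i=2\xi_j$ for $j\ne i$. Every function $g$ satisfies $|\mathbb E\,\partial_jg|\le2\,\mathbb E|g|$. Hence
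$$|r_{ij}-2\xi_i\xi_j|=\bigl|\mathbb E\,\partial_j\bigl(\bar y_i(\partial_iy-\xi_i)\bigr)\bigr|\le4H\sigma_i.$$
Since $\sum_{j>i}u_j\le2u_i/R$, it follows that
$$\Delta_i\ge u_i^2\,(q_i-\xi_i^2-8\eta\sigma_i).\tag{1}$$

If $\sigma_i=0$, then $\Delta_i=0$. So $\psi=\phi^2$ when all $\sigma_i$ vanish. Otherwise, let $i$ be the first index with $\sigma_i>0$. For $l<i$ the function $\partial_ly$ is constant, so $\partial_l\partial_iy=0$. Thus $\partial_iy$ depends only on $s_{i+1},\dots,s_d$, and the property of the Gray code gives $q_i-\xi_i^2=\sigma_i^2$.

The function $\partial_iy$ is integer-valued and not constant, so somewhere it differs from its mean by at least $1/2$. Therefore $\sigma_i\ge2^{-d-1}=16\eta$. For $l>i$, inequality (1) gives $\Delta_l\ge-2H^2u_l^2$, and $\sum_{l>i}u_l^2\le2u_i^2/R^2$. Altogether,
$$\psi-\phi^2\ge u_i^2(\sigma_i^2-8\eta\sigma_i-4\eta^2)>0.$$

For property 2, take $y(s)=\sum_ix_is_i$ with integers $0\le x_i<Q$. This path has $\phi=\sum_iu_ix_i$ and $\psi=\phi^2$. Since $2T<2^dR^d$, every integer in $[-T,T]$ equals $o+\sum_iu_ix_i$ for such an $x$ and an offset
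$$o=-T+o_0+Q\sum_iu_io_i,\qquad 0\le o_0<2^d,\quad 0\le o_i<R/Q.$$
There are $O(1)$ offsets, each of absolute value $O(T)$. Take one copy of the graph for each offset, with a common source and sink. In the copy for $o$, replace each $\psi_e$ by $\psi_e+2o\phi_e$, and then add $(o,o^2)$ to the labels in the first layer. This adds $o$ to the $\phi$-label of every path and leaves $\psi-\phi^2$ unchanged. ∎

The reduction passes through an intermediate problem.

**Area:** There are two *wings*, each a non-empty sequence of *groups*. A group is a set of *options* $e$, each with integers $a_e,\omega_e,c_e$. A *selection* takes one option from every group. It is *balanced* if $\sum a_e=0$, and its *value* is
$$\sum_ec_e+\sum_{e\prec f}(a_e\omega_f-\omega_ea_f).$$
The sums run over selected options, and $e\prec f$ means that $e$ lies in an earlier group of the same wing as $f$. Is there a balanced selection of value at most $\theta$?

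**Lemma 2.** *Let $h$ divide $k$, and put $L=k-k/h+1$. An instance of $(k,h)$-CSP can be transformed in time $O(N^{2h+2})$ into an equivalent instance of Area with $O(1)$ groups and the following property. For some integers $E=O(N^{2h+2})$ and $1\le T=O(N^L)$, there are at most $E$ options, all have $|a_e|=O(E^4T)$, and the numbers $a_e$ within a group differ pairwise by at least $T$.*

*Proof.* The *trajectory* of a sequence of *shifts* $a_1,\dots,a_t$ is
$$v_g=-\tfrac12\sum_{j\le t}a_j+\sum_{j\le g}a_j\qquad(0\le g\le t).$$
In particular, $v_t=-v_0$. We use Lemma 1 with $d=k$ and put $\ell=2^k+1$.

*Step 1: a program for one register.* Choose distinct primes $\pi_1,\dots,\pi_L$ with $2N<\pi_i=O(N)$, and let $\zeta_i=2\prod_{j\ne i}\pi_j$. For $|y|\le N$, we say that *slot $i$ of an integer $v$ holds $y$* if $v\equiv y\zeta_i\pmod{\pi_i}$. A slot holds at most one such value. Adding a multiple of $\zeta_i$ changes no slot other than $i$.

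An *instruction* consists of a test, an even shift and a cost. The test requires at most $h$ specified slots to hold specified values. A *routine* is a layered graph whose arcs are instructions. A path is *valid* if, for every $g$, the value $v_{g-1}$ of its trajectory passes the test of its $g$-th instruction.

Routine 1 has one vertex per level and four kinds of layers. Only the first kind has a cost.

- **Pay $C$.** For each $y\in[N]^C$, an arc tests that the slots associated with $C$ hold $y$. It has shift 0 and cost $f_C(y)$.
- **Copy $i$.** For all $y,y'\in[N]$, an arc tests that slots $i$ and $i+1$ hold $y$ and $y'$. It has shift $(y'-y)\zeta_i$.
- **Guess.** For all $y,y'\in[N]$, an arc tests that slot $L$ holds $y$. It has shift $(y'-y)\zeta_L$.
- **Negate $i$.** For each $y\in[N]$, an arc tests that slot $i$ holds $y$. It has shift $-2y\zeta_i$.

Every $h$-element set $C\subseteq[k]$ misses $k/h-1$ cyclically consecutive indices. It therefore lies in a window $\{t,\dots,t+L-1\}$ modulo $k$, and we assign it to one such $t\in[k]$.

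The routine has rounds $t=1,\dots,k$. Round $t$ pays for all sets assigned to $t$, associating variable $t+i-1$ (modulo $k$) with slot $i$. It continues with Copy $1,\dots,$ Copy $L-1$ and Guess. After round $k$, every slot is negated. Let $T_0=N\sum_i\zeta_i=O(N^L)$.

**Claim 1.** *Every valid path of routine 1 has cost $f(x)$ for some $x\in[N]^k$. For every $x$, some valid path has cost $f(x)$ and $|v_0|\le T_0$.*

*Proof.* Each slot is tested before it is changed. On a valid path, the slots therefore start with values $x_1,\dots,x_L\in[N]$. After round $t$ they hold $x_{t+1},\dots,x_{t+L}$, where $x_{t+L}$ is the value just guessed. At the end they hold $-x_{k+1},\dots,-x_{k+L}$. The trajectory ends at $-v_0$, so $x_{k+i}=x_i$ for all $i\le L$. Hence the cost is $f(x_1,\dots,x_k)$.

Conversely, start from $\sum_{i\le L}x_i\zeta_i$ and guess the entries of $x$ cyclically. The register ends at the negative of its initial value, so the values visited form the trajectory of this path. □

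Routine 2 is $\mathcal P_{T_0}$, where arc $e$ has an empty test, shift $2\phi_e$ and cost $\Theta m\psi_e$. Here $m$ is $\ell$ times the total number of layers of the two routines, which is a constant.

Let $T$ be the sum, over all layers of both routines, of the largest absolute shift in the layer. Then $T_0\le T=O(N^L)$, and all trajectories consist of integers in $[-T,T]$.

*Step 2: replacing tests by quadratic costs.* A test is a congruence modulo some $\pi=O(N^h)$. For each instruction, take $\mathcal P_T$ and split every inner vertex into $\pi$ copies that record the $\phi$-label accumulated so far, modulo $\pi$. Keep an arc into the sink only if the resulting total passes the test. The paths of this gadget correspond to the paths of $\mathcal P_T$ whose $\phi$-label passes the test.

Give each arc $e$ of the gadget a *centre* $b_e=\ell\phi_e$, a *constant* $c_e=\Theta(\ell\psi_e-b_e^2)$ and shift $a_e=0$. In the last layer, add the shift of the instruction to $a_e$ and its cost to $c_e$. Entering an arc with register value $v$ is charged $\Theta(v-b_e)^2+c_e$. A path through the gadget is then charged the cost of the instruction plus
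$$\Theta\ell\bigl((v-\phi)^2+\psi-\phi^2\bigr).\tag{2}$$
By Lemma 1, this is a non-negative multiple of $\Theta$ for every integer $v\in[-T,T]$. It can be made zero exactly when $v$ passes the test.

Replace all instructions by their gadgets. We obtain layered graphs $G_1$ and $G_2$ without parallel arcs, with $m_1$ and $m_2$ layers, where $m_1+m_2=m$. Let $E=O(N^{2h+2})$ be their total number of vertices and arcs. The *net cost* of a sequence of triples $(a_g,b_g,c_g)$, one for each layer of $G_i$, is
$$\sum_{g=1}^{m_i}\bigl(\Theta(v_{g-1}-b_g)^2+c_g\bigr)-\Theta m_iv_0^2.\tag{3}$$
The subtracted term is needed in Step 4, and routine 2 serves to cancel it.

**Claim 2.** *The CSP instance is a yes-instance if and only if there are paths in $G_1$ and $G_2$ whose shifts together sum to zero and whose total net cost is at most $\theta$.*

*Proof.* If the shifts sum to zero, the two trajectories start at $v_0$ and $-v_0$. The underlying path in routine 2 then has $\phi=v_0$. The total net cost is the sum of three parts: the cost of the path in routine 1, the terms (2), and $\Theta m(\psi-v_0^2)$, where $\psi$ is the label of the path in routine 2.

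All these terms are non-negative, and all but the first are multiples of $\Theta>\theta$. If the total is at most $\theta$, the path in routine 1 is therefore valid and costs at most $\theta$, and Claim 1 applies. Conversely, if $f(x)\le\theta$, take the path from Claim 1. By Lemma 1, routine 2 has a path with $\phi=v_0$ and $\psi=v_0^2$, and all terms (2) can be made zero. □

*Step 3: making the layers independent.* Number the vertices of each level consecutively from 0, and multiply the numbers on odd levels by $E$. Call the result $\chi$. Then $0\le\chi<E^2$, and sources and sinks have $\chi=0$. Within a layer, an arc $(q,q')$ is determined by $\chi(q')-\chi(q)$.

For a large integer constant $\Gamma$, put $U_1=\Gamma T$ and $U_2=\Gamma E^2U_1$. For each arc $e=(q,q')$ of $G_i$, define
$$\hat a_e=a_e+U_i\bigl(\chi(q')-\chi(q)\bigr),\qquad \hat b_e=b_e+U_i\chi(q).$$
Then $|\hat a_e|=O(E^4T)$, and the new shifts within a layer differ by at least $U_1-2T\ge T$.

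Now choose an arbitrary arc $(q_g,q'_g)$ from each layer of $G_i$, and let $\Delta_g=\sum_{j<g}(\chi(q'_j)-\chi(q_{j+1}))$. The arcs form a path exactly when all $\Delta_g$ vanish. Moreover,
$$\sum_g\hat a_g=\sum_ga_g+U_i\Delta_{m_i},\qquad|\Delta_{m_i}|<mE^2.$$

Suppose that the new shifts chosen in the two graphs sum to zero. The sum of the old shifts has absolute value at most $T$. For $\Gamma>m+1$, this forces $\Delta_{m_2}=0$ in $G_2$, and then $\Delta_{m_1}=0$ in $G_1$. So the old shifts also sum to zero, and in each graph
$$\hat v_0=v_0,\qquad \hat v_{g-1}-\hat b_g=v_{g-1}-b_g+U_i\Delta_g.$$

If both choices are paths, their net costs are unchanged. Otherwise, one of the squares in (3) is at least $(\Gamma-O(1))^2T^2$. The constants and the subtracted terms are $O(\Theta T^2)$ in absolute value, independently of $\Gamma$. For large $\Gamma$, the total net cost then exceeds $\theta$. Since a path has the same total shift as before, Claim 2 holds for the new triples with arbitrary choices of one arc per layer in place of paths.

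*Step 4: rewriting the net cost.* Drop the hats and put $\mu_g=v_{g-1}+v_g=\sum_{j<g}a_j-\sum_{j>g}a_j$. We have $v_g^2-v_{g-1}^2=a_g\mu_g$ and $2v_{g-1}=\mu_g-a_g$. Hence (3) equals
$$\sum_g\bigl(c_g+\Theta b_g(a_g+b_g)\bigr)+\sum_g\omega_g\mu_g,\qquad\text{where }\omega_g=\Theta\bigl((m_i-g)a_g-b_g\bigr).$$
Finally, $\sum_g\omega_g\mu_g=\sum_{j<g}(a_j\omega_g-\omega_ja_g)$. So we take the two graphs as wings, their layers as groups, and each arc $e$ as an option $(a_e,\ \omega_e,\ c_e+\Theta b_e(a_e+b_e))$. ∎

**Lemma 3.** *Consider an instance of Area with $O(1)$ groups and at most $E$ options. Suppose that $|a_e|\le A$ and that the numbers $a_e$ within a group differ by at least $T$, for integers $1\le T\le A$. In time $O(E\log E)$ one can construct at most $4E+3$ jobs with $P=O(E^3A^2/T)$, and budgets for $\gamma=\sum w_jC_j$, such that some sequence meets the budgets if and only if the Area instance is a yes-instance. All numbers are polynomially bounded in $E$ and the numbers of the Area instance.*

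*Proof.* We write jobs as vectors $z=(p,w)$ and put $z\wedge z'=wp'-w'p$. Suppose that jobs are numbered in WSPT order, and let $\mathrm{TWC}_0$ be the cost of that order. The cost of any sequence is then
$$\mathrm{TWC}_0+\sum_{j<j',\ j'\text{ precedes }j}z_j\wedge z_{j'},\tag{4}$$
and every term of the sum is non-negative.

Number the groups $1,\dots,m$ in their given order, wing 1 first. Let $M=3EA$ and
$$M_g=M\bigl((m+1)^m+(m+1)^{g-1}\bigr).$$
For an option $e$ in group $g$, put $p_e=M_g+a_e$. These numbers differ pairwise by at least $T$, and later groups have larger numbers. With $\bar p=\max_ep_e=O(EA)$, we also have $p_e\ge\bar p/2$ and $p_e\ge2mA$. Put
$$S=m\bar p,\quad Q=E+\lceil8\bar p/T\rceil,\quad Q'=2Q+1,\quad w_e=\Omega+S\omega_e,\quad z_e=(p_e,w_e).$$
We will choose integers $\Omega$, $t_e$, $\Lambda$ and $\tau$, in this order, with $\Omega\ge QS\max_e|\omega_e|$ and $0\le t_e\le\Omega$.

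For each wing we first build a list of provisional jobs. It begins with the r-job $z_0=(1,\ \Lambda-Q'\sum_ew_e)$, where the sum runs over the options of the wing. Then, for each option $e$ of the wing in order of increasing $p_e$, it contains:

- the r-job $Qz_e+(0,t_e)$;
- the *long* o-job $Q'z_e$;
- the *short* o-job $z_e$;
- the r-job $Qz_e-(0,t_e)$.

The ratios $w/p$ of these four jobs lie between $(1-2/Q)\Omega/p_e$ and $(1+2/Q)\Omega/p_e$. A later option $f$ has $p_f/p_e\ge1+8/Q>(Q+2)/(Q-2)$. For large $\Lambda$, the list therefore has positive weights and is in WSPT order.

For a set $X$ of o-jobs of wing $i$, let $D_i(X)$ be the sum of $z\wedge z'$ over all pairs in which $z\notin X$ is listed before $z'\in X$. Let $\rho$ be $\sum_gM_g$ plus the total processing time of all long jobs.

**Claim 3.** *A set of o-jobs has processing time $\rho$ if and only if it consists of all long jobs and the short jobs of a balanced selection.*

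*Proof.* Each long job is longer than all short jobs together, so such a set contains all long jobs. Suppose that it contains $n_g$ short jobs of group $g$. The sum of their numbers $a_e$ is divisible by $M$ and smaller than $M$ in absolute value, so it is zero. Thus $\sum_gn_gM_g=\sum_gM_g<M(m+1)^{m+1}$, which gives $\sum_gn_g\le m$. Dividing by $M$ and comparing digits in base $m+1$ yields $n_g=1$ for all $g$. The converse is immediate. □

**Claim 4.** *One can choose $\Omega$, the numbers $t_e$ and an integer $D^*$, all independent of $\Lambda$, with the following property. If $X$ and $Y$ are the parts in wings 1 and 2 of a set as in Claim 3, then $D_1(X)+D_2(Y)\le\Lambda\rho+D^*$ if and only if the selection has value at most $\theta$.*

*Proof.* Let $x_e\in\{0,1\}$ indicate whether $e$ is selected. Of the four jobs of $e$, those in the set sum to $(Q'+x_e)z_e$, and the others sum to $(Q'-x_e)z_e$. So $D_i$ equals
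$$\sum_e(Q'+x_e)(z_0\wedge z_e+t_ep_e)+\sum_{e<f}(Q'-x_e)(Q'+x_f)\,z_e\wedge z_f,$$
where the options of wing $i$ are taken in list order. We have $z_0+Q'\sum_ez_e=(P_i,\Lambda)$ with $P_i=1+Q'\sum_ep_e$. By antisymmetry of $\wedge$,
$$D_i=\text{const}+\sum_ex_e(\Lambda p_e-P_iw_e+t_ep_e)-\sum_{e<f}x_ex_f\,z_e\wedge z_f.$$

For $e$ in group $g$ and $f$ in group $g'>g$,
$$-z_e\wedge z_f=\Omega(M_g-M_{g'})+(\Omega a_e-SM_{g'}\omega_e)-(\Omega a_f-SM_g\omega_f)+S(a_e\omega_f-\omega_ea_f).$$
For $e$ in group $g$ of wing $i$, define
$$\lambda_e=-SP_i\omega_e+\sum_{g'\text{ in wing }i}\operatorname{sgn}(g'-g)\,(\Omega a_e-SM_{g'}\omega_e).$$
Exactly one option is selected from each group, and $p(X)+p(Y)=\rho$. Summing over selected options, we obtain
$$D_1(X)+D_2(Y)=\Lambda\rho+D_0+\sum_e(t_ep_e+\lambda_e)+S\sum_{e\prec f}(a_e\omega_f-\omega_ea_f).$$
Here $D_0$ collects the constant terms and depends on neither $\Lambda$ nor the selection.

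The coefficient of $\Omega$ in $\lambda_e$ is at most $(m-1)A$ in absolute value. We can therefore choose $\Omega$ so large that $|Sc_e-\lambda_e|\le mA\Omega$ for all $e$. Set
$$t_e=\bigl\lceil(Sc_e-\lambda_e+mA\Omega)/p_e\bigr\rceil.$$
Then $0\le t_e\le\Omega$, because $p_e\ge2mA$. Moreover, $D_1(X)+D_2(Y)$ equals $\Lambda\rho+D_0+m^2A\Omega$, plus $S$ times the value of the selection, plus a rounding error in $[0,S)$. We take $D^*=D_0+m^2A\Omega+S\theta+S-1$. □

For arbitrary sets $X$ and $Y$ of o-jobs of wings 1 and 2, the sum $D_1(X)+D_2(Y)$ is $\Lambda(p(X)+p(Y))$ plus terms independent of $\Lambda$. Choose $\Lambda$ so large that
$$p(X)+p(Y)>\rho\quad\Longrightarrow\quad D_1(X)+D_2(Y)>\Lambda\rho+D^*.\tag{5}$$
Then choose $\tau$ larger than $\Lambda\rho+D^*$ and all provisional weights. Polynomially bounded values suffice for all these choices.

The final instance consists of the following jobs, in this order:

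- a job $(p,\ 3\tau p+w)$ for each job $(p,w)$ of list 1;
- a *middle* r-job $(1,2\tau)$;
- a job $(p,\ \tau p-w)$ for each job $(p,w)$ of list 2, taken in reverse.

Jobs keep their types. This is a WSPT order, it begins and ends with an r-job, and $P=O(EQ\bar p)=O(E^3A^2/T)$. If $z$ is listed before $z'$ in one of the wings, inverting the two corresponding jobs contributes exactly $z\wedge z'$ to (4). Set $K^r=P-\rho$ and $K^\gamma=\mathrm{TWC}_0+\Lambda\rho+D^*$.

Given a balanced selection of value at most $\theta$, define $X$ and $Y$ as in Claim 4. Schedule $X$, then $J\setminus(X\cup Y)$, then $Y$, each in the order above. This sequence has $er=K^r$ and cost $\mathrm{TWC}_0+D_1(X)+D_2(Y)\le K^\gamma$.

Conversely, take a sequence that meets the budgets. Let $X$ and $Y$ be the jobs before and after its renting period, so that $p(X)+p(Y)\ge\rho$. An inversion with the middle job contributes at least $\tau$ to (4). Hence $X$ lies in wing 1 and $Y$ in wing 2. All pairs counted by $D_1(X)$ and $D_2(Y)$ are inverted, so $D_1(X)+D_2(Y)\le\Lambda\rho+D^*$. By (5), $p(X)+p(Y)=\rho$. Claims 3 and 4 now give a balanced selection of value at most $\theta$. ∎

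Lemmas 2 and 3 together give the first main result.

**Theorem 1.** *Let $h\ge2$ divide $k$. An instance of $(k,h)$-CSP reduces in time $O(N^{2h+3})$ to one instance of $1|er|\sum w_jC_j$ with*
$$n=O(N^{2h+2})\qquad\text{and}\qquad P=O\bigl(N^{(1-1/h)k+22h+23}\bigr).$$
*Consequently, for all constants $c$ and $\varepsilon>0$, the problem cannot be solved in time $O(n^cP^{2-\varepsilon})$ under the Min-Weight Clique hypothesis, nor in time $O(n^cP^{3/2-\varepsilon})$ under the Max-3-SAT hypothesis.*

*Proof.* Apply Lemma 3 with $A=O(E^4T)$, which gives $P=O(E^{11}T)$. An algorithm with running time $O(n^cP^\delta)$ then solves $(k,h)$-CSP in time $O(N^{\delta(1-1/h)k+c'})$, where $c'$ does not depend on $k$. If $\delta<h/(h-1)$, Observation 1 applies. Take $h=2$ and $h=3$, respectively. ∎

### 3.2 Weighted number of tardy jobs

We first prove a cubic lower bound and then give a matching algorithm. The lower bound stores information in three quantities: the work done before the renting period, the tardy o-jobs and the non-tardy r-jobs. It starts from a version of vector subset sum.

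**Triple-Sum:** There are items $e\in[E]$ with non-negative integers $a_e,b_e,c_e$ and non-negative integer costs $\omega_e$. Given $m\ge1$, non-negative integer targets $a^*,b^*,c^*$ and a bound $\theta$, is there an $m$-element set $I$ with $a(I)=a^*$, $b(I)=b^*$, $c(I)=c^*$ and $\omega(I)\le\theta$?

An instance is *aligned* if all $m$-element sets that attain at least one of the three targets have the same index sum $\sum_{e\in I}e$. Apart from alignment, the next lemma uses familiar tools. Compare the squaring argument of Abboud, Lewi and Williams (2014) and the bound for vector subset sum of Bringmann et al. (2026).

**Lemma 4.** *From an instance of $(k,h)$-CSP one can construct, in time $O(N^{2h})$, a family of $O(N^h)$ aligned instances of Triple-Sum that contains a yes-instance if and only if the CSP instance is one. Each has $E=O(N^h)$ and $m=O(1)$, and its entries and targets are $O(N^{k/3+h+3})$.*

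*Proof.* Create an item $(i,x)$ of cost 0 for all $i\in[k]$ and $x\in[N]$. Create an item $(C,y)$ of cost $f_C(y)$ for every table entry. Put $m=k+\binom kh$ and $D=\binom{k-1}{h-1}$.

We impose $m$ equations stating that exactly one item $(i,x_i)$ is chosen for each $i$, and exactly one item $(C,y_C)$ for each $C$. We add the equations
$$\sum_{C\ni i}y_{C,i}+D(N-x_i)=DN\quad(i\in[k]),\qquad \sum_C\sum_{i\in C}y_{C,i}^2+D\sum_i(N^2-x_i^2)=kDN^2.$$
They hold if $y_C=x|_C$ for all $C$. Conversely, they imply $\sum_C\sum_{i\in C}(y_{C,i}-x_i)^2=0$.

Each item contributes a non-negative integer to each equation. Divide the equations into three classes, each containing at most $\lceil k/3\rceil$ of the $k$ equations with right-hand side $DN$. Encode each class as one equation in a mixed radix, where each radix exceeds the right-hand side and $m$ times the largest contribution. No carries occur for $m$-element sets, and the resulting numbers are $O(N^{k/3+3})$.

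Finally, enumerate the index sum $\iota\in[mE]$. Replace $a_e$ by $(mE+1)a_e+e$ and $a^*$ by $(mE+1)a^*+\iota$, and treat $b$ and $c$ in the same way. An $m$-element set attains a new target exactly when it attains the old one and has index sum $\iota$. ∎

**Theorem 2.** *Assume SETH, the Max-3-SAT hypothesis or the Min-Weight Clique hypothesis. Then $1|er|\sum w_jU_j$ cannot be solved in time $O(n^cP^{3-\varepsilon})$ for any constants $c$ and $\varepsilon>0$.*

*Proof.* Take an aligned instance of Triple-Sum. As in Bringmann et al. (2026), due dates will count jobs of almost equal length. Define
$$S=1+a^*+b^*+c^*+\sum_e(a_e+b_e+c_e),\qquad M=2S,$$
$$P_A=mM+a^*,\qquad P_B=m(m+1)M+b^*,\qquad P_R=m(m+2)M+c^*.$$
We construct the following $3E+3$ jobs.

| Job | Type | Processing time | Due date | Weight |
|---|---|---|---|---|
| $A_e$ | o | $M+a_e$ | $d_e$ | $\Xi$ |
| $B_e$ | o | $(m+1)M+b_e$ | $d_e$ | $3\Theta\,p(B_e)+\omega_e$ |
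| $R_e$ | r | $(m+2)M+c_e$ | $d_e$ | $\Theta\,p(R_e)$ |
| $F$ | r | $1$ | $P_A+1$ | $\Xi$ |
| $F'$ | r | $d_E$ | $1+O_E-P_B+P_R+d_E$ | $\Xi$ |
| $G$ | o | $P_B+1$ | $P'+1$ | $\Xi$ |

Here $O_e=\sum_{f\le e}(p(A_f)+p(B_f))$ and $d_e=P_A+1+O_e+S$, and $P'$ is the total processing time of all jobs except $G$. Set
$$K^r=P'-P_A-P_B,\qquad K^\gamma=3\Theta P_B+\Theta\Bigl(\sum_ep(R_e)-P_R\Bigr)+\theta,$$
and $\Xi=|K^\gamma+\Theta K^r|+1$.

**Claim 5.** *If the Triple-Sum instance has a solution $I$, some sequence meets the budgets.*

*Proof.* Schedule the jobs $A_e$ with $e\in I$, and then $F$. For $e=1,\dots,E$, schedule $R_e$ if $e\in I$, and schedule $A_e$ and $B_e$ otherwise. Stage $e$ ends at
$$P_A+1+O_e+\sum_{f\in I,\,f\le e}(c_f-a_f-b_f)\le d_e.$$
Continue with $F'$, the remaining r-jobs, $G$ and the remaining jobs $B_e$. The jobs $F$, $F'$ and $G$ finish exactly at their due dates, and $er=K^r$. Only the jobs $B_e$ with $e\in I$ and $R_e$ with $e\notin I$ can be tardy. Their total weight is at most $K^\gamma$. □

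**Claim 6.** *If a sequence satisfies $\sum w_jU_j+\Theta\,er\le K^\gamma+\Theta K^r$, the Triple-Sum instance has a solution.*

*Proof.* No job of weight $\Xi$ is tardy. Because of $F$, the jobs before the renting period take at most $P_A<(m+1)M$ time. They are therefore of the form $A_e$, and we let $I_A$ be their index set. Let $I_B$ index the tardy jobs $B_e$, and let $I_R$ index the non-tardy jobs $R_e$. Write the processing times of these three sets as $P_A+\delta_A$, $P_B+\delta_B$ and $P_R+\delta_R$. Then $\delta_A\le0$.

A job after $F'$ finishes later than $d_E$. Hence $F$ and all non-tardy jobs $A_e,B_e,R_e$ precede $F'$, and the due date of $F'$ gives $\delta_R\le\delta_B$. It also follows that
$$er\ge K^r-\delta_A-\delta_B+g,$$
where $g=P_B+1$ if $G$ lies in the renting period and $g=0$ otherwise. The tardy jobs have total weight $K^\gamma-\theta+\omega(I_B)+\Theta(3\delta_B-\delta_R)$. The assumption of the claim therefore gives
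$$\omega(I_B)+\Theta\bigl((-\delta_A)+(\delta_B-\delta_R)+(\delta_B+g)\bigr)\le\theta.\tag{6}$$

If $g>0$, then $\delta_B+g>0$, since $\delta_B\ge-P_B$. If $g=0$, then $G$ follows the renting period. It then follows all other jobs except possibly the tardy $B_e$, and its due date gives $\delta_B\ge0$. The three inner brackets in (6) are thus non-negative integers, so they all vanish. We conclude that $\delta_A=\delta_B=\delta_R=0$ and $\omega(I_B)\le\theta$. Since $M>S$, the three index sets have $m$ elements each, and $a(I_A)=a^*$, $b(I_B)=b^*$ and $c(I_R)=c^*$.

It remains to show that the three sets coincide. Put
$$\Delta_e=|I_A\cap[e]|+(m+1)\,|I_B\cap[e]|-(m+2)\,|I_R\cap[e]|.$$
By time $d_e$, the machine has completed the jobs before the renting period, the job $F$, and all non-tardy jobs $A_f,B_f,R_f$ with $f\le e$. Their total processing time exceeds $P_A+1+O_e-M\Delta_e-S$. Hence $M\Delta_e>-2S$, that is, $\Delta_e\ge0$.

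Every $m$-element set $I$ satisfies $\sum_{e=1}^E|I\cap[e]|=m(E+1)-\sum_{e\in I}e$. Alignment therefore gives $\sum_e\Delta_e=0$, so every $\Delta_e$ is zero. Taking consecutive differences shows that each item lies in all three sets or in none. □

By Claims 5 and 6, the budgets can be met exactly when the Triple-Sum instance has a solution. For the instances of Lemma 4, we have $n=O(N^h)$ and $P=O(N^{k/3+3h+3})$. An $O(n^cP^{3-\varepsilon})$ algorithm, with $\varepsilon<1$ without loss of generality, would thus solve $(k,h)$-CSP in time $O(N^{(1-\varepsilon/4)k})$ for every $h$ and all large $k$. By Observation 1, all three hypotheses would fail. ∎

For the algorithm, number the jobs by non-decreasing due date. A *plan* consists of an index $\kappa\in[n+1]$ and disjoint sets
$$X\subseteq J^o\cap[\kappa-1],\qquad Y\subseteq J^r\cup(J^o\cap[\kappa-1]),\qquad Z\subseteq J^o\setminus[\kappa-1].$$
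Its sequence consists of the blocks $X$, $Y$, $J^r\setminus Y$, $Z$ and the remaining jobs, each sorted by index. We require that no job of $X\cup Y\cup Z$ is tardy in this sequence.

The *length* of the plan is $p(J^r)+p(Y\cap J^o)$, and its *cost* is $W-w(X\cup Y\cup Z)$. These are upper bounds on $er$ and $\sum w_jU_j$ for its sequence. The converse is essentially Lemma 5 of Briskorn et al., and we recall their argument.

**Lemma 5.** *For every sequence there is a plan of length at most $er$ and cost $\sum w_jU_j$.*

*Proof.* Let $X$, $Y$ and $Z$ be the non-tardy jobs before, during and after the renting period. Move the tardy o-jobs to the end of the sequence, move the tardy r-jobs directly behind $Y$, and sort each block. No job becomes tardy.

Let $\kappa=\min(Z\cup\{n+1\})$. Move the o-jobs of $X\cup Y$ with index above $\kappa$ to the position just before job $\kappa$. They finish by $d_\kappa$, and no other job is delayed. Transfer them to $Z$ and sort $Z$ again. ∎

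Briskorn et al. carry the value $p(X)$ through their dynamic program, in addition to three running loads. We avoid this by treating separately the jobs that are due before time $p(X)$.

**Theorem 3.** *A cheapest plan of every possible length can be computed in total time $O(n^2P^3)$. In particular, $1|er|\sum w_jU_j$ can be solved in this time.*

*Proof.* Let $V^-(j,x)$ be the largest weight of a subset of $J^o\cap[j-1]$ that has processing time $x$ and is non-tardy when started at time 0. Let $V^+(\kappa,t)$ be the largest weight of a subset of $J^o\setminus[\kappa-1]$ that is non-tardy when started at time $t$. The recursion of Lawler and Moore (1969), run forwards and backwards, gives both tables in time $O(nP)$.

For a fixed $\kappa$, we select jobs from $\{j,\dots,n\}$ for $X$ and $Y$. In state $(j,x,t,y)$, these jobs must contribute processing time exactly $x$ to $X$ and exactly $y$ to $Y\cap J^o$. Those put in $Y$ must be non-tardy when processed from time $t$. No due dates are checked for $X$.

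Let $V_\kappa(n+1,x,t,y)$ be 0 if $x=y=0$, and $-\infty$ otherwise. For $j\le n$, put
$$V_\kappa(j,x,t,y)=\max\begin{cases}V_\kappa(j+1,x,t,y),\\ w_j+V_\kappa(j+1,x-p_j,t,y)&\text{if }j\in J^o,\ j<\kappa,\\ w_j+V_\kappa(j+1,x,t+p_j,y-p_j)&\text{if }j\in J^o,\ j<\kappa,\ t+p_j\le d_j,\\ w_j+V_\kappa(j+1,x,t+p_j,y)&\text{if }j\in J^r,\ t+p_j\le d_j.\end{cases}$$
Table entries with a load or time outside $[0,P]$ do not arise from plans and are set to $-\infty$. There are $O(n^2P^3)$ entries, and each takes constant time.

Let $j_t$ be the first job with due date at least $t$, or $n+1$ if there is none. In a plan with $p(X)=t$, no job $j<j_t$ belongs to $Y$. Every job $j\ge j_t$ in $X$ is automatically non-tardy. So the largest value of $w(X\cup Y\cup Z)$ over plans of length $p(J^r)+y$ is
$$\max_{\kappa,\ 0\le x\le t\le P}\Bigl\{V^-\bigl(\min\{j_t,\kappa\},\,t-x\bigr)+V_\kappa(j_t,x,t,y)+V^+\bigl(\kappa,\,t+y+p(J^r)\bigr)\Bigr\}.$$
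Indeed, every plan splits into three such parts, and any three parts with finite values combine into a plan. Evaluating the maximum for all $y$ takes $O(nP^3)$ time, and backtracking recovers the plans. By Lemma 5, a cheapest plan of length at most $K^r$ gives an optimal sequence. ∎

## 4 Complexity results for $1|\gamma|er$, $1||(\gamma,er)$ and $1||\gamma+er$

Both reductions ask whether some sequence meets two budgets. An algorithm for $1|\gamma|er$ or for $1||(\gamma,er)$ also answers this question, which gives the first corollary.

**Corollary 1.** *Under the Min-Weight Clique hypothesis, neither $1|\sum w_jC_j|er$ nor $1||(\sum w_jC_j,er)$ can be solved in time $O(n^cP^{2-\varepsilon})$ for any constants $c$ and $\varepsilon>0$.*

The fourth variant is different for this objective: Briskorn et al. solve $1||\sum w_jC_j+er$ in $O(n\log n)$ time. For tardy jobs, all four variants behave alike.

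**Corollary 2.** *For $\gamma=\sum w_jU_j$, all four variants can be solved in time $O(n^2P^3)$. Under any one of the three hypotheses, none of them can be solved in time $O(n^cP^{3-\varepsilon})$ for any constants $c$ and $\varepsilon>0$.*

*Proof.* By Lemma 5, the non-dominated pairs of length and cost of plans form the Pareto front. Theorem 3 computes them, and the front contains an optimal solution of each other variant. The lower bounds follow from the proof of Theorem 2. For $1||\gamma+er$, take $\lambda=\Theta$ and use Claims 5 and 6. ∎

## 5 Summary and conclusion

We have determined, conditionally, the best exponent of $P$ for the two weighted objectives of the external resource model. For total weighted completion time, the exponent 2 of Briskorn et al. is optimal for both budgeted variants and for the Pareto front, under the Min-Weight Clique hypothesis. For the weighted number of tardy jobs, the exponent drops to 3 for all four variants, and it is then optimal under SETH or under either of the other two hypotheses.

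Three questions remain. The instances of Theorem 1 have $W>P$, so they do not decide whether the $O(nPW)$ bound is optimal for small weights. We do not know whether the quadratic lower bound also follows from SETH. Finally, Theorem 2 relies on weights, and the best exponent for the unweighted number of tardy jobs is open.

## References

A. Abboud, K. Bringmann, D. Hermelin and D. Shabtay (2022). SETH-based lower bounds for Subset Sum and Bicriteria Path. *ACM Transactions on Algorithms* 18(1).

A. Abboud, K. Lewi and R. Williams (2014). Losing weight by gaining edges. *Proceedings of ESA 2014*.

K. Bringmann, A. Dürr and K. Węgrzycki (2026). Tight (S)ETH-based lower bounds for pseudopolynomial algorithms for Bin Packing and multi-machine scheduling. arXiv:2603.12999.

D. Briskorn, M. Davari and J. Matuschke (2020). Single-machine scheduling with an external resource. arXiv:2006.03399.

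P. J. Carstensen (1983). *The complexity of some problems in parametric linear and combinatorial programming*. PhD thesis, University of Michigan.

K. Gajjar and J. Radhakrishnan (2019). Parametric shortest paths in planar graphs. *Proceedings of FOCS 2019*. arXiv:1811.05115.

R. Impagliazzo and R. Paturi (2001). On the complexity of k-SAT. *Journal of Computer and System Sciences* 62, 367–375.

E. L. Lawler and J. M. Moore (1969). A functional equation and its application to resource allocation and sequencing problems. *Management Science* 16, 77–84.

A. Lincoln, V. Vassilevska Williams and R. Williams (2018). Tight hardness for shortest cycles and paths in sparse graphs. *Proceedings of SODA 2018*. arXiv:1712.08147.

K. Mulmuley and P. Shah (2001). A lower bound for the shortest path problem. *Journal of Computer and System Sciences* 63, 253–267.

W. E. Smith (1956). Various optimizers for single-stage production. *Naval Research Logistics Quarterly* 3, 59–66.
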